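\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2.2em}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How narrowly can a graph fail to be Ramanujan?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a connected simple $(q+1)$-regular graph with eigenvalues $q+1=\lambda_1>\lambda_2\geq\cdots$, and put $\mu(X)=q^{-1/2}\max_{i\geq2}|\lambda_i|$. H.-W. Huang showed that $\mu(X)\leq 2$ if and only if infinitely many even-indexed terms of a sequence $\{H_k\}$, formed from the numbers of geodesic cycles, are nonnegative. We ask how late the last such term can occur when $\mu(X)>2$. Among the graphs of order at most $n$ and arbitrary valency, the answer is $(4n)^{n/2}e^{o(n)}$, and the least positive value of $\mu(X)-2$ is $(4n)^{-n}e^{o(n)}$. For each fixed prime power $q$ and all large $n$, we construct a $(q+1)$-regular graph of order at most $n$ with $2<\mu(X)\leq 2+\exp(-c_qn^{2/3})$, where $c_q>0$.
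\end{abstract}
\maketitle
\allowdisplaybreaks

\section{Introduction}

In what follows, finite graphs are simple and undirected. We write $J$ and $\one$ for an all-ones matrix and vector, and $Q(x)=x^{\sf T}Qx$ for a symmetric matrix $Q$. Let $q\geq2$, and let $X$ be a connected $(q+1)$-regular graph of order $n$ with adjacency matrix $A$ and eigenvalues $\lambda_1=q+1>\lambda_2\geq\cdots\geq\lambda_n$. Put
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
Thus $\mu(X)\leq2$ says that $X$ is a nonbipartite Ramanujan graph.

Let $T_k$ be the polynomial with $T_k(x+x^{-1})=x^k+x^{-k}$. H.-W. Huang \cite{HuangAlg,HuangLi} studied the numbers
\begin{gather}\label{Hk}
H_k=2(n-1)-\sum_{i=2}^nT_k(q^{-\frac12}\lambda_i),
\end{gather}
which play the role of Li's coefficients for the Ihara zeta function. The number $H_k$ can be read off from the number of geodesic cycles of length $k$, and it is computed in \cite{HuangAlg} with $O(\log k)$ matrix multiplications. Huang proved that all $H_k$ are nonnegative if $\mu(X)\leq2$, and that $H_k<0$ for all large even $k$ otherwise. Hence, when $\mu(X)>2$, we may define
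$$
\kappa(X)=\max\{k\geq0: k\hbox{ is even and }H_k\geq0\}.
$$
How large can $\kappa(X)$ be? Equivalently, from which even index on does one nonnegative term certify the Ramanujan property?

Consider all $X$ of order at most $n$ with $\mu(X)>2$. Let $\kappa(n)$ be the maximum of $\kappa(X)$ and let $\delta(n)$ be the minimum of $\mu(X)-2$. Define $\kappa_q(n)$ and $\delta_q(n)$ in the same way, with the valency fixed at $q+1$. A Liouville argument gives $\mu(X)-2\geq(4q)^{-n}$. We prove that, when the valency is unrestricted, this bound has the correct exponent and the correct base:
\begin{gather}\label{main1}
\delta(n)=(4n)^{-n}e^{o(n)},\qquad \kappa(n)=(4n)^{\frac n2}e^{o(n)}.
\end{gather}
The graphs which attain (\ref{main1}) have valency $n-O(\sqrt n)$. For each fixed prime power $q$, we prove that there are $c_q,C_q>0$ such that
\begin{gather}\label{main2}
e^{-C_qn}\leq\delta_q(n)\leq e^{-c_qn^{2/3}},\qquad
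e^{c_qn^{2/3}}\leq\kappa_q(n)\leq e^{C_qn}
\end{gather}
for all large $n$. This includes cubic graphs. We do not close the gap between the exponents $\frac23$ and $1$, and our construction for (\ref{main2}) does not apply to other $q$.

The nearest earlier results concern fixed valency. Alon and Wei \cite{AW} approximated each point of $[2\sqrt q,q+1]$ by $\lambda_2$ within $O(1/\log\log n)$, and Dong and McKenzie \cite{DM} found the joint limit points of the top eigenvalues. The edge universality theorem of J. Huang, McKenzie and Yau \cite{HMY} yields graphs for which $\mu(X)-2$ is positive and polynomially small in $n$. We know of no smaller margin in the literature. Related separation problems for integer matrices are treated in \cite{ALPS,AV,PL}. Our problem has two further constraints: the matrix must come from a simple regular graph, and the eigenvalue being tuned must dominate all other nontrivial ones.

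Several ingredients are borrowed. A long path with large diagonal entries at its ends is the source of tiny spectral gaps in the example of Wilkinson and Parlett--Lu \cite{PL}. Planting a small graph in an expander goes back to Kahale \cite{Kahale}, as does the use of $K_{2,q+1}$; see also \cite{AW,MM}. The greedy tuning in Lemma \ref{lem:gadget} follows an idea of Shearer \cite{Shearer}. Our closing of the cusps of Morgenstern's Ramanujan diagrams \cite{Mor} is analogous to Brooks's compactification of modular surfaces \cite{Brooks}. The main point in (\ref{main2}) is that Eisenstein series at the edge of the spectrum allow us to plant with no error term.

In \S\ref{s:connection} we compare $\kappa(X)$ with $\mu(X)-2$ and prove the Liouville bound. In \S\ref{s:dense} we prove (\ref{main1}). In \S\ref{s:diagram} we cut a finite graph out of a Ramanujan diagram, and in \S\ref{s:fixed} we use it to prove (\ref{main2}). The last two sections are independent of \S\ref{s:dense}.

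\section{A comparison of $\kappa(X)$ and $\mu(X)$}\label{s:connection}

In this section we suppose that $\mu(X)>2$ and write $\mu(X)=2\cosh\eta$ with $\eta>0$. Note that $\eta^2\leq\mu(X)-2$.

\begin{lem}\label{lem:liouville}
We have $\eta\geq(4q)^{-\frac n2}$.
\end{lem}
\begin{proof}
We claim that $\mu(X)^2-4\geq4(4q)^{1-n}$. We may assume that $\mu(X)^2\leq8$, so that $|4q-\lambda_i^2|\leq4q$ for all $i\geq2$. The product of the nonzero numbers $4q-\lambda_i^2$ with $i\geq2$ is a Galois invariant algebraic integer, and so its absolute value is at least $1$. Hence $q(\mu(X)^2-4)\geq(4q)^{2-n}$, as claimed. The claim reads $\sinh\eta\geq(4q)^{(1-n)/2}$, which gives $\eta\geq\frac12(4q)^{(1-n)/2}$.
\end{proof}

\begin{lem}\label{lem:signs}
\begin{enumerate}
\item If $k$ is even and $k\eta\geq\ln(4n)$ then $H_k<0$.
\item If $k\geq 0$ and $(k+1)\eta\leq1$ then $H_k+H_{k+2}>0$.
\end{enumerate}
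\end{lem}
\begin{proof}
(i): For even $k$ the polynomial $T_k$ is even and is at least $-2$ on $\mathbb R$. By (\ref{Hk}) we have $H_k\leq4n-6-2\cosh k\eta<4n-e^{k\eta}$.

(ii): Put $x_i=q^{-1/2}\lambda_i$. The trace of $A^2$ gives $\sum_{i\geq2}x_i^2\leq\frac32(n-1)$, whence $\sum_{i\geq2}|x_i|\leq\sqrt{3/2}\,(n-1)$. Moreover $|T_{k+1}(x_i)|\leq2\cosh((k+1)\eta)\leq2\cosh1$ for $i\geq 2$. Since $T_k(x)+T_{k+2}(x)=xT_{k+1}(x)$, we obtain
$$
H_k+H_{k+2}\geq(n-1)(4-\sqrt6\cosh1)>0.\qedhere
$$
\end{proof}

\begin{thm}\label{thm:compare}
If $\mu(X)>2$ then $\mu(X)-2\geq(4q)^{-n}$ and
$$
(\mu(X)-2)^{-\frac12}-3\leq\kappa(X)\leq(4q)^{\frac n2}\ln(4n).
$$
\end{thm}
\begin{proof}
Lemma \ref{lem:signs} gives $\eta^{-1}-3\leq\kappa(X)\leq\eta^{-1}\ln(4n)$. Now use Lemma \ref{lem:liouville} and $\eta^2\leq\mu(X)-2$.
\end{proof}

\section{The asymptotics of $\delta(n)$ and $\kappa(n)$}\label{s:dense}

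We first build a weighted cycle with an attachment, whose largest eigenvalue barely exceeds $2\sqrt q$. We then realize it on an invariant subspace of a regular graph, in such a way that the cycle accounts for all but $O(\sqrt n)$ dimensions.

Fix a sufficiently large integer $c$ and put $E=c^2+1$. Let $p\equiv3\pmod4$ be a prime which is sufficiently large in terms of $E$. The notation $o(1)$ refers to $p\to\infty$. Set
\begin{gather*}
b=p+1,\qquad\beta=\tfrac b2,\qquad s=E\beta,\qquad m=\beta+2,\\
q=s^2+1,\qquad\theta=2\sqrt q,\qquad g=\sqrt q-s.
\end{gather*}
Then $g^{-1}+g=\theta$ and $g^{-1}-g=2s$. The integer $\theta^2-m^2=4s^2-\beta^2-4\beta$ is divisible by $\beta$. By Lagrange's theorem there are integers $j_1,\ldots,j_4\geq0$ with
$$
j_1^2+j_2^2+j_3^2+j_4^2=(\theta^2-m^2)/\beta.
$$
Their sum $j$ satisfies $j\leq4E\sqrt\beta\leq m$.

Let $G$ be the direct sum of $J_{2s}$, four copies of the adjacency matrix of $K_{m,m}$, and a zero matrix of order $2s-1-2c-j$. Let $h$ denote the order of $G$. Let $a$ be the indicator vector of the following $2s-1$ indices: $2c$ indices of $J_{2s}$, $j_i$ left vertices of the $i$th copy of $K_{m,m}$ for each $i$, and all indices of the zero matrix. Let $a'$ be the indicator vector of $j_i$ right vertices of the $i$th copy for each $i$. Since $\|G\|=2s<\theta$, the matrices $R_\pm=(\theta I\mp G)^{-1}$ are positive definite. Put $\ell=(\beta j+m)/\theta$ and note that $g<\ell\leq s/2$.

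\begin{lem}\label{lem:resolvent}
The following equations hold:
$$
\pm\beta+\beta a^{\sf T}R_\pm a=g^{\mp1},\qquad
\beta a^{\sf T}R_\pm a'=\pm1,\qquad
\beta a'^{\sf T}R_\pm a'=\ell.
$$
\end{lem}
\begin{proof}
As $\theta\mp2s=2g^{\pm1}$, the block of $R_\pm$ on $J_{2s}$ is $\theta^{-1}(I\pm\frac12g^{\mp1}J)$. On each $K_{m,m}$, the two diagonal blocks of $R_\pm$ are $\theta^{-1}(I+mJ/(\theta^2-m^2))$, and the two other blocks are $\pm J/(\theta^2-m^2)$. This gives the last two equations, as well as
$$
\theta a^{\sf T}R_\pm a=2s-1\pm2c^2g^{\mp1}+m/\beta=2s+2/\beta\pm2c^2g^{\mp1}.
$$
Since $2s\pm\theta=\pm2g^{\mp1}$ and $\beta(c^2+1)=s$, it follows that
$$
\theta(\pm\beta+\beta a^{\sf T}R_\pm a)=2\pm2sg^{\mp1}=\theta g^{\mp1}.\qedhere
$$
\end{proof}

For $N\geq3$ let $C_N$ be the adjacency matrix of the $N$-cycle, with standard basis $e_0,\ldots,e_{N-1}$. Define
$$
S_N=\begin{pmatrix}C_N+\beta e_0e_0^{\sf T}&K\\K^{\sf T}&G\end{pmatrix},
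\qquad K=\sqrt\beta\,(e_0a^{\sf T}-e_{N-1}a'^{\sf T}).
$$

\begin{lem}\label{lem:model}
All eigenvalues of $S_N$ exceed $-\theta$, and the largest one lies in $(\theta,\theta+sg^{2N-2}]$.
\end{lem}
\begin{proof}
Eliminate the positive definite block $\theta I\mp G$ from $\theta I\mp S_N$. By Lemma \ref{lem:resolvent} the edge between $N-1$ and $0$ cancels, and the Schur complement is
$$
Z_\pm=\theta I\mp P_N-g^{\mp1}e_0e_0^{\sf T}-\ell e_{N-1}e_{N-1}^{\sf T},
$$
where $P_N$ is the adjacency matrix of the path. The matrix $Z_-$ is positive definite because $\theta>2+g+\ell$. With $y_i=x_{i+1}-gx_i$ we have
$$
Z_+(x)=g^{-1}\sum_{i=0}^{N-2}y_i^2-(\ell-g)x_{N-1}^2.
$$
This is negative for $x_i=g^i$, so $S_N$ has an eigenvalue above $\theta$. On the other hand $x_{N-1}=g^{N-1}x_0+\sum_ig^{N-2-i}y_i$, whence $x_{N-1}^2\leq2g^{2N-2}x_0^2+4\sum_iy_i^2$. Since $4\ell\leq 2s<g^{-1}$, we get $Z_+(x)\geq-sg^{2N-2}x_0^2$. Therefore $(\theta+sg^{2N-2})I-S_N$ is positive semidefinite.
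\end{proof}

We turn to the graph. Set
$$
\rho=4E-40,\qquad D=4s+\rho+2,\qquad n=q+1+D.
$$
Choose the even integer $r$ for which $z=n-rb-2h$ lies in $[Es,Es+2b)$. Then $r=(\frac12+o(1))Es$. We take $n$ vertices, divided into \emph{cells} of three kinds:
\begin{itemize}
\item the \emph{blocks} $V_i=\{i\}\times(\F_p\cup\{\infty\})$ for $0\leq i<r$;
\item the \emph{pairs} $\{y\}\times\{1,-1\}$, one for each index $y$ of $G$;
\item $z$ \emph{singletons}.
\end{itemize}
We call $V_1,\ldots,V_{r-2}$ \emph{ordinary}. Let $\Omega$ be the union of the $2s$ pairs which come from $J_{2s}$.

Define $\chi$ on $\F_p\cup\{\infty\}$ as the Legendre symbol on $\F_p^*$, with $\chi(0)=-1$ and $\chi(\infty)=1$. Put $\chi_k(x)=\chi(x-k)$, where translations fix $\infty$. The functions $\one,\chi_0,\ldots,\chi_{p-1}$ are mutually orthogonal, since they are the rows of Paley's Hadamard matrix \cite{Paley}.

Let $B_0$ be the symmetric $(0,1)$-matrix with ones on the diagonal and at the following positions:
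\begin{itemize}
\item within each $V_i$ with $i\neq0$, and within each pair outside $\Omega$;
\item between $(0,x)$ and $(0,x')$ if $\chi(x)=\chi(x')$;
\item between $(i,x)$ and $(i+1,x)$ for $i<r-1$, and between $(r-1,x)$ and $(0,x+1)$;
\item between $(y,\epsilon)$ and $(y',\epsilon)$ if $G_{yy'}=1$;
\item between $(y,\epsilon)$ and $(0,x)$ if $a_y=1$ and $\chi_0(x)=\epsilon$;
\item between $(y,\epsilon)$ and $(r-1,x)$ if $a'_y=1$ and $\chi_{p-1}(x)=-\epsilon$.
\end{itemize}
To \emph{join} two distinct cells means to replace a zero submatrix between them by $J$, symmetrically. Let $\mathcal V$ be the space of vectors with sum zero on every cell, so that $\mathcal V^\perp$ consists of the vectors constant on every cell.

\begin{lem}\label{lem:embed}
Let $B$ be obtained from $B_0$ by joining cells. Then $\mathcal V$ and $\mathcal V^\perp$ are invariant under $B$, and the restriction of $B$ to $\mathcal V$ is orthogonally equivalent to $S_{pr}$.
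\end{lem}
\begin{proof}
The submatrix of $B$ on any two cells has constant row sums, which gives the invariance. Moreover $B-B_0$ vanishes on $\mathcal V$. For $0\leq i<r$ and $0\leq k<p$ let $e_{i+kr}$ be the function $b^{-1/2}\chi_k$ on $V_i$. Let $f_y$ take the value $\epsilon/\sqrt2$ at $(y,\epsilon)$. Extended by zero, these vectors form an orthonormal basis of $\mathcal V$. In this basis the all-ones matrices of the first item vanish, and the next three items give $\beta e_0e_0^{\sf T}$, $C_{pr}$ and $G$. The last two items give $K$, because $b/\sqrt{2b}=\sqrt\beta$.
\end{proof}

\begin{lem}\label{lem:complete}
One can join cells so that the resulting matrix $B$ has all row sums equal to $D$, and $|B(x)|\leq2s\|x\|^2$ for all $x\in\mathcal V^\perp$ orthogonal to $\one$.
\end{lem}
\begin{proof}
The row sums of $B_0$ are $b+2$ on the ordinary blocks, $2s+\beta a_y$ on the pair of $\Omega$ with index $y$, and less than $D$ elsewhere. At each stage, the \emph{deficiency} of a cell is $D$ minus its row sum. To join a family of cells \emph{evenly} to some targets, we order the targets cyclically and give each cell in turn the required number of next targets. The numbers of cells received by the targets then differ by at most one. Recall that $Eb=2s$.

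Step 1. By Friedman's theorem \cite{Friedman} there is a $(2E-1)$-regular graph of order $r-2$ in which all eigenvalues but the first have absolute value at most $3\sqrt E$. Its complement has a Hamilton path by Dirac's theorem. We may therefore label its vertices by $1,\ldots,r-2$ so that consecutive labels are nonadjacent. Join the ordinary blocks along this graph. Their deficiency becomes $\rho$.

Step 2. Join the pairs of $\Omega$ evenly to the ordinary blocks, giving $E-a_y$ blocks to the pair with index $y$. A block receives $4+o(1)$ pairs on average, so its row sum grows by $6$, $8$ or $10$. The deficiency of the pair becomes $\rho+2+\beta a_y$.

Step 3. Remove the deficiencies of all blocks and pairs by joining them to singletons, which is possible as $D\leq z$. We do so evenly for each of four families: the ordinary blocks, the pairs in $\Omega$, the other pairs, and $\{V_0,V_{r-1}\}$.

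We estimate what a singleton receives. The average number of ordinary blocks is $(4E-48+o(1))r/z$, where $2-o(1)\leq z/r\leq2+8E^{-2}+o(1)$. So each singleton receives between $2E-25$ and $2E-23$ ordinary blocks. It receives at most $10$ pairs from $\Omega$. There are at most $\frac52s$ other pairs, each of deficiency at most $D$, so they add at most $11b$ to its row sum. The last family adds at most $2b$. Hence each singleton is left with a deficiency in $[b,26b]$.

Step 4. Since $s$ is even we have $n\equiv D\pmod2$. Thus $n(D-1)$ is even, and so is the sum of the remaining deficiencies. The Erd\H os--Gallai inequalities for these numbers follow from
$$
26bk\leq k(k-1)+(z-k)\min\{k,b\}\qquad(1\leq k\leq z),
$$
which holds because $z\geq E^2b/2\geq702b$. Join the singletons along a graph with these degrees. Now all row sums equal $D$.

To prove the estimate, write $B=B_1+B_2+B_3$, where $B_1$ comes from Step 1 and $B_2$ is the submatrix on $\Omega\times\Omega$. A nonnegative matrix with row sums at most $\sigma$ and column sums at most $\sigma'$ has norm at most $\sqrt{\sigma\sigma'}$. The entries of $B_3$ between two cells of the same kind thus form a matrix of norm at most $27b$. The other entries lie between $V_0\cup V_{r-1}$ and the pairs and singletons, between the ordinary blocks and the pairs and singletons, or between the pairs and the singletons. Hence
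$$
\|B_3\|\leq27b+\sqrt{2bD}+\sqrt{\rho D}+\sqrt{12bD}.
$$
Let $\phi\in\mathcal V^\perp$ be orthogonal to $\one$ and to the indicator vector $\one_\Omega$. Then $B_2\phi=0$. The ordinary blocks contain all but $o(n)$ vertices, so the component of $\phi$ along the indicator vector of their union has norm $o(1)\|\phi\|$. This gives $|B_1(\phi)|\leq(3\sqrt E+o(1))b\|\phi\|^2$. All these bounds are at most an absolute constant times $s/\sqrt E$. As $E$ is large,
\begin{gather}\label{bulk}
|B(\phi)|\leq s\|\phi\|^2.
\end{gather}

It remains to treat the unit vector $u$ in the direction of $\one_\Omega-\frac{4s}n\one$. The vector $B\one_\Omega$ equals $2s$ on $\Omega$. Its mean outside $\Omega$ is
$$
\tau=\frac{4s(D-2s)}{n-4s}=8+o(1).
$$
It differs from $\tau$ by at most $2+o(1)$ on the ordinary blocks, and by a bounded amount on the other $O(s)$ vertices outside $\Omega$. Consequently $Bu=(2s-\tau)u+u'$, where $u'\perp u$ and
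$$
\|u'\|^2\leq\frac{(4+o(1))n}{4s}\leq2s.
$$
By (\ref{bulk}), for every real $\alpha$ we have
\begin{align*}
|B(\alpha u+\phi)|&\leq(2s-\tau)\alpha^2+2\sqrt{2s}\,|\alpha|\|\phi\|+s\|\phi\|^2\\
&\leq(2s-\tau+2)\alpha^2+2s\|\phi\|^2.
\end{align*}
Since $\tau>2$, the proof is complete.
\end{proof}

\begin{thm}\label{thm:dense}
As $n\to\infty$,
$$
\delta(n)=(4n)^{-n}e^{o(n)},\qquad\kappa(n)=(4n)^{\frac n2}e^{o(n)}.
$$
Along an infinite sequence of $n$, both terms $o(n)$ are $O(\sqrt n\ln n)$.
\end{thm}
\begin{proof}
Since $q<n$, Theorem \ref{thm:compare} gives
$$
\delta(n)\geq(4n)^{-n},\qquad\delta(n)^{-\frac12}-3\leq\kappa(n)\leq(4n)^{\frac n2}\ln(4n).
$$
So it suffices to bound $\delta(n)$ from above.

Take $B$ from Lemma \ref{lem:complete}. Then $A=J-B$ is the adjacency matrix of a simple graph $X$ of valency $n-D=q+1$, and $A=-B$ on $\one^\perp$. By Lemmas \ref{lem:model}--\ref{lem:complete} the graph $X$ is connected and
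$$
0<\mu(X)-2\leq g^{2pr-2}\leq(4s^2)^{1-pr}.
$$
Here $s^2=n-O(\sqrt n)$ and $pr=n-r-2h-z=n-O(\sqrt n)$. Thus $\ln\delta(n)\leq-n\ln(4n)+O(\sqrt n\ln n)$ for the orders that we have constructed.

By the prime number theorem for progressions with its classical error term, $[x-x/\ln^2x,x]$ contains a prime $p\equiv3\pmod4$ for all large $x$. Hence every large $n$ exceeds one of these orders by $O(n/\ln^2n)$. Since $\delta$ is nonincreasing, $\ln\delta(n)\leq-n\ln(4n)+O(n/\ln n)$.
\end{proof}

\section{A truncation of a Ramanujan diagram}\label{s:diagram}

From now on $q$ is a fixed prime power, and the notation of \S\ref{s:dense} is discarded. Let $R=\F_q[t]$, and let $K=\F_q((t^{-1}))$ with $|t|=q$ and valuation ring $\mathcal O$. Let $\T$ be the $(q+1)$-regular tree of homothety classes of $\mathcal O$-lattices in $K^2$, with adjacency operator $A_\T$. We recall some facts from \cite[Ch.~II, \S1]{Serre}.

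The vertex $x=[h\mathcal O^2]$ carries the norm $\|v\|_x=|\det h|^{1/2}\|h^{-1}v\|_\infty$. We have
\begin{gather}\label{equiv}
\|\gamma v\|_{\gamma x}=|\det\gamma|^{\frac12}\|v\|_x\qquad\hbox{for all }\gamma\in{\rm GL}_2(K).
\end{gather}
For $v\neq0$, passing from $x$ to a neighbor multiplies $\|v\|_x$ by $q^{-1/2}$ for one neighbor and by $q^{1/2}$ for the others. For each $x$ there are a unique integer $j\geq0$ and a basis $w,w'$ of $R^2$ of determinant $1$ such that
\begin{gather}\label{reduced}
\|aw+bw'\|_x=\max\{q^{-\frac j2}|a|,q^{\frac j2}|b|\}\qquad\hbox{for all }a,b\in K.
\end{gather}
We call $j$ the \emph{height} of $x$. If $j\geq1$ then $w=(w_1,w_2)^{\sf T}$ is, up to $\F_q^*$, the only primitive vector of norm less than $1$, and we say that $x$ lies \emph{over} $w$. Such a vertex has one neighbor of height $j+1$ and $q$ neighbors of height $j-1$, and those of positive height lie over $w$. The matrices $u_w(b)$ with $b\in R$, given by $w\mapsto w$ and $w'\mapsto w'+bw$, permute the vertices of height $j$ over $w$ transitively. In the basis $w,w'$, the stabilizer of $x$ in ${\rm SL}_2(R)$ is ${\rm SL}_2(\F_q)$ if $j=0$. Otherwise it consists of the upper triangular matrices whose corner entry has degree at most $j$.

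For a discrete group $\Gamma$ acting on $\T$, the space $L^2(\Gamma\backslash\T)$ gives the orbit of $x$ the weight $|\Gamma_x|^{-1}$. Let ${\rm sgn}$ be the function equal to $1$ and $-1$ on the two color classes of $\T$. The next result says that the principal congruence quotients are Ramanujan diagrams. It combines Drinfeld's theorem for cusp forms with the Eisenstein description of the rest of the spectrum.

\begin{lem}[\cite{Drinfeld,Mor}]\label{lem:drinfeld}
Let $\Gamma(N)\subset{\rm SL}_2(R)$ be the principal congruence subgroup of a nonconstant level $N$. Then $A_\T$ has norm at most $2\sqrt q$ on the orthogonal complement of $\one$ and ${\rm sgn}$ in $L^2(\Gamma(N)\backslash\T)$.
\end{lem}

We shall also use that ${\rm SL}_2(R)\to{\rm SL}_2(R/N)$ is onto, and that two primitive vectors congruent modulo $N$ are $\Gamma(N)$-equivalent.

Let $\nu\geq3$. Let $P$ be the minimal polynomial over $\F_q$ of the square of a generator of $\F_{q^\nu}^*$. Then $\deg P=\nu$, and $t$ is a square in $\F_P=R/P$. Put $M=(t-1)P$ and choose $\xi\in R$ with $\xi^2\equiv t\pmod M$. To remove the function ${\rm sgn}$ we adjoin an Atkin--Lehner element. Define
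\begin{align*}
\Gamma^+&=\{\gamma\in M_2(R):\det\gamma=1,\ \gamma\equiv I\ ({\rm mod}\ M),\ t\mid\gamma_{21}\},\\
\Gamma^-&=\{\gamma\in M_2(R):\det\gamma=t,\ \gamma\equiv\xi I\ ({\rm mod}\ M),\ t\mid\gamma_{11},\gamma_{21},\gamma_{22}\}.
\end{align*}
The set $\Gamma^-$ is nonempty. Indeed it contains $\omega\gamma$, where $\omega=\left(\begin{smallmatrix}0&-1\\t&0\end{smallmatrix}\right)$ and $\gamma\in{\rm SL}_2(R)$ is congruent to $I$ modulo $t$ and to $\xi\omega^{-1}$ modulo $M$. Both sets are closed under taking adjugates, and $\Gamma^\pm\Gamma^\mp\subset\Gamma^-$ and $\Gamma^-\Gamma^-\subset t\Gamma^+$. Hence the image $\Gamma$ of $\Gamma^+\cup\Gamma^-$ in ${\rm PGL}_2(K)$ is a group. It contains $\Gamma^+\supset\Gamma(tM)$ with index two, and $\Gamma^-$ interchanges the color classes.

Let $\T_0$ be the subgraph induced on the vertices with trivial stabilizer in $\Gamma$, and set
$$
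Y=\Gamma\backslash\T_0.
$$
A vertex of $Y$ of degree $q$ is called a \emph{port}.

\begin{lem}\label{lem:Y}
\begin{enumerate}
\item $Y$ is a simple graph of order at most $q^{3\nu+6}$, and its degrees are $q$ and $q+1$.
\item $\Gamma\backslash\T$ is obtained from $Y$ by attaching a ray $x_0,x_1,\ldots$ at each port $x_0$. The vertex $x_i$ has weight $q^{-i}$. For $i\geq1$, a lift of $x_i$ has one neighbor in the orbit $x_{i+1}$ and $q$ neighbors in the orbit $x_{i-1}$.
\item Each port is represented by a vertex of height $\nu+1$ over some $w$ with $t\nmid w_2$. Reduction of $w$ modulo $P$ maps the ports onto $(\F_P^2\setminus0)/\F_q^*$, and each fiber has $q^2-1$ elements.
\end{enumerate}
\end{lem}
\begin{proof}
Vertex stabilizers lie in $\Gamma^+$. The congruence modulo $M$ makes them trivial at height $0$. At height $j\geq1$ over $w$ they consist of the $u_w(b)$ with $\deg b\leq j$ and $M_w\mid b$, where $M_w=M$ if $t\mid w_2$ and $M_w=tM$ otherwise. Put $j_w=\deg M_w-1$. The stabilizer then has order $q^{\max\{0,j-j_w\}}$. For $j\geq j_w$ the group $u_w(M_wR)$ is transitive on the vertices of height $j$ over $w$. So the vertices of degree $q$ in $\T_0$ are those of height $j_w$ over some $w$, and their orbits correspond to the $\Gamma$-orbits of lines $Kw$. Since $\Gamma$ preserves the orders of stabilizers, (ii) follows once (i) is known.

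(i): The vertices of height $j$ form one orbit of ${\rm SL}_2(R)$, with stabilizers of order at least $q^{j+1}$. The index of $\Gamma(tM)$ is at most $q^{3\nu+6}$. Thus $Y$ has at most $\sum_{j\geq0}q^{3\nu+5-j}\leq q^{3\nu+6}$ vertices.

Suppose that $\gamma\in\Gamma^\pm$ moves a vertex $x$ a distance $1$ or $2$. Then $|{\rm tr}\,\gamma|^2\leq q^2|\det\gamma|$, so $\deg{\rm tr}\,\gamma\leq1$. If $\gamma\in\Gamma^-$, the congruence $({\rm tr}\,\gamma)^2\equiv4t\pmod M$ must be an equality. This is impossible for odd $q$. For even $q$ it gives $\gamma_{11}=\gamma_{22}$ and hence $t\equiv\gamma_{11}^2\pmod{M^2}$. Differentiating yields $M\mid1$, a contradiction. Therefore $\gamma\in\Gamma^+$ and ${\rm tr}\,\gamma=2$. So $\gamma$ is unipotent and has finite order. As it preserves colors, it fixes a vertex, and hence it fixes the common neighbor of $x$ and $\gamma x$. That neighbor is outside $\T_0$. It follows that $Y$ has no inverted edges, loops or multiple edges.

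(iii): The group $\Gamma^+$ preserves the condition $t\mid w_2$. Let $\gamma\in\Gamma^-$, and note that $t\nmid\gamma_{12}$ and $t^2\nmid\gamma_{21}$. If $t\nmid w_2$, then $\gamma w$ is primitive with second coordinate divisible by $t$. If $t\mid w_2$, then $t^{-1}\gamma w$ is primitive with second coordinate prime to $t$. So the ports correspond to the $\Gamma^+$-orbits of primitive $w$ with $t\nmid w_2$, up to $\F_q^*$. The upper triangular subgroup of ${\rm SL}_2(\F_q)$ is transitive on the residues of these vectors modulo $t$. Hence the orbits are classified by $w$ modulo $M$, and the set of ports is
$$
\big((\F_P^2\setminus0)\times(\F_q^2\setminus0)\big)/\F_q^*.\qedhere
$$
\end{proof}

We call the fibers in Lemma \ref{lem:Y}(iii) the \emph{classes} of ports. Let $A_Y$ be the adjacency matrix of $Y$, let $\Pi$ be the coordinate projection onto the ports, and put
$$
Q_Y^\pm=2\sqrt q\,I\mp A_Y-\sqrt q\,\Pi.
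$$

\begin{lem}\label{lem:forms}
The matrix $Q_Y^-$ is positive semidefinite, and $Q_Y^+$ has at most one negative eigenvalue.
\end{lem}
\begin{proof}
A $\Gamma$-invariant square integrable function is orthogonal to ${\rm sgn}$, because $\Gamma^-$ acts unitarily on $L^2(\Gamma^+\backslash\T)$ and negates ${\rm sgn}$. By Lemma \ref{lem:drinfeld}, the operator $2\sqrt q+A_\T$ is positive semidefinite on $L^2(\Gamma\backslash\T)$, and so is $2\sqrt q-A_\T$ on a hyperplane.

Let $0<z<1$. Extend a function $\phi$ on $Y$ along each ray by $\tilde\phi(x_i)=(\pm z\sqrt q)^i\phi(x_0)$. By Lemma \ref{lem:Y}(ii), the contribution of this ray to $\langle\tilde\phi,(2\sqrt q\mp A_\T)\tilde\phi\rangle$ is
$$
2\sqrt q\,\phi(x_0)^2\Big(\sum_{i\geq1}z^{2i}-\sum_{i\geq0}z^{2i+1}\Big)=-\frac{2z}{1+z}\sqrt q\,\phi(x_0)^2.
$$
Thus both assertions hold for $2\sqrt q\,I\mp A_Y-\frac{2z}{1+z}\sqrt q\,\Pi$. Let $z$ tend to $1$.
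\end{proof}

The following lemma shows that $Q_Y^+$ has a large kernel which is visible at the ports.

\begin{lem}\label{lem:resonance}
Let $U$ be the space of real vectors in $\ker Q_Y^+$ which are constant on each class of ports. Then $\dim\Pi U\geq q^{2\nu-3}$.
\end{lem}
\begin{proof}
It suffices to prove this for complex vectors. For a nontrivial character $\chi$ of $\F_P^*/\F_q^*$, let $V_\chi$ be the space of functions $\Phi:\F_P^2\to\mathbb C$ with $\Phi(av)=\chi(a)\Phi(v)$ for all $a\in\F_P^*$. It has dimension $q^\nu+1$. Each $\Phi\in V_\chi$ vanishes at $0$ and has sum zero on every line through $0$. For ${\rm Re}\,\sigma>2$ consider the Eisenstein series
$$
\sum_{v\in R^2\setminus0}\frac{\Phi(v)}{\|v\|_x^\sigma}=\sigma\int_0^\infty B_x(\rho)\frac{d\rho}{\rho^{\sigma+1}},
\qquad B_x(\rho)=\sum_{v\in R^2,\ \|v\|_x\leq\rho}\Phi(v).
$$
It is $\Gamma^+$-invariant, and it is an eigenfunction of $A_\T$ with eigenvalue $q^{\sigma/2}+q^{1-\sigma/2}$. A large ball in $R^2$ is an additive group which maps onto $\F_P^2$. So $B_x$ has compact support in $(0,\infty)$, and the integral is entire in $\sigma$. Its value $E_\Phi(x)$ at $\sigma=1$ therefore satisfies $A_\T E_\Phi=2\sqrt q\,E_\Phi$.

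Let $x$ have height $j\geq\nu$ over $w$. We evaluate the integral by (\ref{reduced}). For $\rho<q^{j/2}$ the ball consists of the $aw$ with $|a|\leq\rho q^{j/2}$, and its sum vanishes once $\rho q^{j/2}\geq q^{\nu-1}$. This range contributes
$$
q^{\frac j2}\sum_{0\leq\deg a<\nu}\Phi(aw)(|a|^{-1}-q^{1-\nu})=q^{\frac j2}(q-1)L(1,\chi)\Phi(w),
$$
where $L(\cdot,\chi)$ is the Dirichlet $L$-function of $\chi$. For $q^{j/2+i}\leq\rho<q^{j/2+i+1}$ with $i\geq0$, the ball is given by $\deg a\leq j+i$ and $\deg b\leq i$. Hence $B_x(\rho)=q^{j+i+1-\nu}\Phi_i(w)$, where
$$
\Phi_i(w)=\sum_{b\in R,\ |b|\leq q^i}\ \sum_{v\in\F_P^2,\ \det(w,v)\equiv b}\Phi(v).
$$
We have $\Phi_i=0$ for $i\geq\nu-1$. The substitution $v\mapsto a^{-1}v$ shows that $\Phi_i\in V_{\bar\chi}$. Altogether $E_\Phi(x)=q^{j/2}c_\Phi(w)$, with
\begin{gather}\label{constant}
c_\Phi=(q-1)L(1,\chi)\Phi+(q-1)q^{-\nu}\sum_{i=0}^{\nu-2}\Phi_i.
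\end{gather}

Fix $\gamma\in\Gamma^-$. The function $\psi_\Phi(x)=E_\Phi(x)+E_\Phi(\gamma x)$ is a $\Gamma$-invariant eigenfunction with eigenvalue $2\sqrt q$. Let $x$ have height $j\geq\nu+1$ over $w$, where $t\nmid w_2$. By (\ref{equiv}) the vertex $\gamma x$ has height $j-1$ over the primitive vector $\gamma w\equiv\xi w\pmod P$. Therefore
$$
\psi_\Phi(x)=q^{\frac j2}\big(c_\Phi(w)+q^{-\frac12}c_\Phi(\xi w)\big).
$$
In particular $\psi_\Phi(x_1)=\sqrt q\,\psi_\Phi(x_0)$ on every ray, so the restriction of $\psi_\Phi$ to $Y$ lies in $\ker Q_Y^+$. It is constant on each class of ports.

Let $\Xi$ contain one character from each pair $\{\chi,\bar\chi\}$ with $\chi\neq\bar\chi$. Since $\F_P^*/\F_q^*$ is cyclic, $|\Xi|\geq\frac12(q^{\nu-1}-2)\geq q^{\nu-3}$. Extend $\Phi\mapsto\Pi\psi_\Phi$ linearly to $\bigoplus_{\chi\in\Xi}V_\chi$, regard $\Pi\psi_\Phi$ as a function of $w$ modulo $P$, and project it back to this direct sum. By (\ref{constant}) the resulting map acts on $V_\chi$ as the scalar
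$$
q^{\frac{\nu+1}2}(q-1)\big(1+q^{-\frac12}\chi(\xi)\big)L(1,\chi).
$$
This is nonzero, because $L(1,\chi)\neq0$ for all nontrivial $\chi$ \cite[Ch.~4]{Rosen}. Hence $\dim\Pi U\geq|\Xi|(q^\nu+1)$.
\end{proof}

\section{The estimates of $\delta_q(n)$ and $\kappa_q(n)$}\label{s:fixed}

Let $F$ be a finite graph of maximum degree at most $q+1$, with adjacency matrix $A_F$ and degree matrix $D_F$. We give each vertex $v$ exactly $q+1-\deg v$ \emph{slots}, and put
$$
Q_F^\pm=q^{-\frac12}\big((q-1)I+D_F\big)\mp A_F.
$$
This is $\sqrt q$ times the matrix $I-uA_F+u^2(D_F-I)$ of the Ihara--Bass formula at $u=\pm q^{-1/2}$. Note that $Q_F^-(x)\geq Q_F^+(|x|)$.

\begin{lem}\label{lem:gadget}
For each integer $L\geq1$ there is a graph $F$ of order $O(L)$ and maximum degree at most $q+1$ such that the least eigenvalue of $Q_F^+$ lies in $[-\sqrt q\,(8/9)^L,0)$. The implied constant depends only on $q$.
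\end{lem}
\begin{proof}
Call a rooted graph $(F,o)$ \emph{admissible} if $Q_F^+$ is positive definite on the vectors vanishing at $o$. Define its \emph{weight} $W$ by
$$
\min_{x_o=1}Q_F^+(x)=\frac{q-1}{\sqrt q}(1-W).
$$
A single vertex has weight $0$. A cycle of length $b$ is admissible, and the minimum is attained at $x_i=(q^{-i/2}+q^{-(b-i)/2})/(1+q^{-b/2})$. Its weight is $2/(q^{b/2}+1)$. We have
$$
Q_F^+(x)=\frac{q-1}{\sqrt q}\|x\|^2+\sum_{uv\in E(F)}\Big(\frac{x_u^2+x_v^2}{\sqrt q}-2x_ux_v\Big).
$$
So identifying the roots of admissible graphs adds their weights. If $0\leq W\leq1$, attaching a new root to the old one by an edge gives an admissible graph, and minimizing over the old root shows that its weight is
$$
f(W)=\frac W{q-(q-1)W}.
$$
The map $f$ is an increasing bijection of $[0,1]$, with $f'\leq q$ on $[0,1]$ and $f'\leq\frac89$ on $[0,\frac12]$. Let $\mathcal W$ be the set of weights in $[0,1]$ of admissible graphs with maximum degree at most $q+1$ and root degree at most $q$.

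We claim that $\mathcal W$ is dense in $[0,1]$. Let $W_0$ be the weight of a long cycle. As long as $W_i<1$, put $W_{i+1}=qf(W_i)$. Then $W_{i+1}^{-1}=W_i^{-1}-(1-q^{-1})$. So there is a first $h$ with $W_h\geq1$, and $W_i\leq\frac12$ for $i\leq h-3$. Take the complete $q$-ary tree of depth $h$, and attach copies of the cycle at its leaves, one at a time. At all times a branch rooted $i$ levels above the leaves has weight in $[0,W_i]$. The total weight therefore rises from $0$ to $W_h$ in steps of at most $q^2W_0$. As $W_0$ is arbitrarily small, the claim follows.

By the claim there is a finite set $\mathcal D\subset\mathcal W$ such that every $y\in[0,1]$ equals $f(d)+f(y')$ for some $d\in\mathcal D$ and $y'\in[0,\frac16]$. There is also some $W^*\in\mathcal W\cap(\frac16,\frac13)$. Fix a graph for each of these finitely many weights. Starting from $y_0=1$, write
$$
y_i=f(d_i)+f(y_{i+1}),\qquad d_i\in\mathcal D,\quad y_{i+1}\in[0,\tfrac16]\qquad(0\leq i<L).
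$$
Put $z_L=W^*$ and $z_i=f(d_i)+f(z_{i+1})$. Downward induction gives
$$
0<z_i-y_i\leq\tfrac13(\tfrac89)^{L-i},
$$
and in particular $z_i\leq\frac12$ for $i\geq1$. For $i<L$ the weight $z_i$ is realized by a new root adjacent to the roots of the graphs for $d_i$ and $z_{i+1}$. We obtain an admissible graph $F$ of order $O(L)$ and weight $z_0>1$. Thus $Q_F^+$ takes a negative value, while $Q_F^+(x)\geq-\sqrt q\,(z_0-1)x_o^2$ for all $x$.
\end{proof}

\begin{thm}\label{thm:fixed}
For each prime power $q$ there are $c_q,C_q>0$ such that, for all sufficiently large $n$,
$$
e^{-C_qn}\leq\delta_q(n)\leq e^{-c_qn^{2/3}},\qquad e^{c_qn^{2/3}}\leq\kappa_q(n)\leq e^{C_qn}.
$$
\end{thm}
\begin{proof}
By Theorem \ref{thm:compare} only the upper bound on $\delta_q(n)$ needs a proof. Take the largest $\nu$ with $q^{3\nu+7}\leq n$, and let $Y$ and $U$ be as in \S\ref{s:diagram}. Take $F$ from Lemma \ref{lem:gadget} with $L=\lfloor cq^{2\nu}\rfloor$. If $c>0$ is small in terms of $q$, the number $m$ of slots of $F$ satisfies $2m\leq q^{2\nu-3}$. By Lemma \ref{lem:resonance} we can choose $2m$ classes of ports
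$$
\mathcal C_{a,i}\qquad(a=1,2;\ 1\leq i\leq m)
$$
on which the elements of $U$ take arbitrary prescribed values.

For each $a=1,2$ take $q^2-1$ copies of $F$, and match their $i$th slots with the ports of $\mathcal C_{a,i}$. For each remaining class take one copy of $K_{2,q+1}$, and match its $q^2-1$ slots with the ports of that class. Join every port $p$ by an edge to the vertex $v_p$ which owns the matched slot. The result is a simple $(q+1)$-regular graph $X$ of order at most $q^{3\nu+6}+O(q^{2\nu})\leq n$. Expanding the squares gives the identity
\begin{gather}\label{glue}
(2\sqrt q\,I\mp A)(\phi)=Q_Y^\pm(\phi|_Y)+\sum_{F'}Q_{F'}^\pm(\phi|_{F'})+q^{-\frac12}\sum_p\big(\sqrt q\,\phi(p)\mp\phi(v_p)\big)^2,
\end{gather}
where $F'$ runs over the attached graphs.

For $F'=K_{2,q+1}$, let $\zeta$ equal $1$ at the vertices of degree $2$ and $(q+1)/(2\sqrt q)$ at the other two. Then $Q_{F'}^+\zeta=0$. As $\zeta$ is positive, $Q_{F'}^+$ is positive semidefinite by the Perron--Frobenius theorem, and hence so is $Q_{F'}^-$. Combining (\ref{glue}) with Lemmas \ref{lem:forms} and \ref{lem:gadget}, we find
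$$
\max\{\lambda_2,-\lambda_{\min}\}\leq2\sqrt q+\sqrt q\,(8/9)^L.
$$
In particular $X$ is connected and $\mu(X)\leq2+(8/9)^L$.

It remains to show that $\lambda_2>2\sqrt q$. Choose $x$ with $Q_F^+(x)<0$, and let $x^{(i)}$ be its value at the owner of the $i$th slot. For $(\alpha_1,\alpha_2)\in\mathbb R^2$ choose $\psi\in U$, depending linearly on $(\alpha_1,\alpha_2)$, with value $q^{-1/2}\alpha_ax^{(i)}$ on $\mathcal C_{a,i}$. Define $\phi$ to be $\psi$ on $Y$ and $\alpha_ax$ on the copies of $F$ with label $a$. On a copy of $K_{2,q+1}$ let $\phi=\sqrt q\,\psi(p)\zeta$, where $p$ is any port of its class. Take the upper signs in (\ref{glue}). All terms vanish except those from the copies of $F$, so
$$
(2\sqrt q\,I-A)(\phi)=(q^2-1)(\alpha_1^2+\alpha_2^2)\,Q_F^+(x).
$$
Hence $2\sqrt q\,I-A$ is negative definite on a plane, and $\lambda_2>2\sqrt q$. We conclude that $0<\mu(X)-2\leq(8/9)^L$. Since $L$ is at least a positive constant times $n^{2/3}$, the theorem follows.
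\end{proof}

We close with a remark on the algorithm of \cite{HuangAlg}. Its first test accepts $X$ when $H_k\geq0$ or $H_{k+2}\geq0$, where the even integer $k$ is determined by the tolerance. By Theorem \ref{thm:compare}, this test decides exactly whether $\mu(X)\leq2$ as soon as $k>(4q)^{n/2}\ln(4n)$. By Lemma \ref{lem:signs}(ii), it accepts a graph with $\mu(X)>2$ whenever $k\leq(\mu(X)-2)^{-1/2}-1$. Theorem \ref{thm:dense} thus shows that the least $k$ for which the test is exact on all graphs of order at most $n$ is $(4n)^{n/2}e^{o(n)}$. At this index the algorithm performs $\Theta(n\log n)$ matrix multiplications. For a fixed prime power $q$, Theorem \ref{thm:fixed} places the corresponding number between constant multiples of $n^{2/3}$ and $n$.

\end{document}
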